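# Sharp Power Bounds for All Asymptotically Optimal Tests in IV Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what optimality under strong instruments costs in the overidentified Gaussian IV model with one endogenous regressor and a known, unrestricted reduced-form variance. Unless two blocks of the variance matrix are proportional, every asymptotically optimal test, including the conditional likelihood ratio test, is eventually less powerful than the Anderson–Rubin (AR) test at almost every fixed alternative. This loss concerns exponentially small type II errors, and we find its sharp size. Along a drifting sequence of variance matrices, the same mechanism reduces power to size although the hypotheses separate in total variation. For generic variance matrices, we derive the exact local power envelope of asymptotically unbiased tests that keep pace with AR at fixed alternatives. It approaches full efficiency exponentially fast in the number of instruments $k$. For $k\ge4$ and almost every variance matrix, it is approached by similar tests that are strictly more powerful than AR at every alternative, however weak the instruments.

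## 1 Introduction

This paper asks whether a test can be efficient when instruments are strong without giving up power elsewhere. We study the linear instrumental variable model with one endogenous regressor, $k\ge2$ instruments, and heteroskedastic or autocorrelated (HAC) errors. Throughout, the reduced form is Gaussian with known variance. We show that full efficiency generally has a cost, compute that cost, and find how much efficiency is available at no cost.

The test of Anderson and Rubin (1949) is valid at any instrument strength, but it spends $k$ degrees of freedom on one parameter. The Lagrange multiplier (LM), conditional quasi likelihood ratio (CQLR), and conditional likelihood ratio (CLR) tests remove this inefficiency under strong instruments; see Moreira (2003), Kleibergen (2005), Andrews and Mikusheva (2016), and Moreira and Moreira (2019).

Moreira, Ridder, and Sharifvaghefi (2026), henceforth MRS, show that the improvement can backfire under HAC errors. In their *impossibility designs*, LM and CQLR have power near size while the hypotheses are almost perfectly distinguishable. In contrast, the power–size gap of CLR tends to one whenever that of any test does. AR has this property too, so it does not rank the two tests. It also leaves open whether the power loss is a defect of particular statistics or a consequence of optimality itself.

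Our first result is that it is a consequence of optimality. Suppose the covariance between the moment conditions and the first stage is not proportional to the variance of the moment conditions. Then every asymptotically optimal test eventually has less power than AR at almost every fixed alternative. We give the sharp size of the loss, which is governed for all tests by the LM drift derived by MRS. At a fixed variance matrix the loss is of second order. When the variance drifts, it can be total: we give heteroskedastic designs in which any sequence of tests that remains locally efficient has an impossibility design.

Our second result is the exact frontier between local power and power at fixed alternatives, for asymptotically unbiased tests and under a generic eigenvalue condition. A test that keeps pace with AR must reject outside an explicit convex set. The best local power under this constraint is that of a truncated LM test, and one similar test attains it for all first-stage coefficients. With ten instruments and a 5% level, this power is at least that of the LM test at the 4.9% level.

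Our third result is that this frontier can be approached with no loss at all relative to AR. For $k\ge4$ and almost every variance matrix, we construct similar tests that come arbitrarily close to it and are strictly more powerful than AR at every alternative. The comparison is exact and includes weak instruments. It requires an asymmetry in the variance that autocorrelation or clustering can produce but heteroskedasticity alone cannot.

Related comparisons are available under homoskedasticity. Chernozhukov, Hansen, and Jansson (2009) establish admissibility of AR. Andrews, Marmer, and Yu (2019) and Ketz, McCloskey, and Scherer (2025) examine how close CLR is to optimal. With many moments, Kock and Preinerstorfer (2024) improve on AR in terms of consistency. Our fixed-alternative criterion refines that of Hodges and Lehmann (1956); see also Brown (1971). Our lower bound is in the spirit of the constrained risk inequality of Brown and Low (1996). The constructions borrow the LM–J combination of Kleibergen (2005), the tube method of Hotelling (1939), and the switching idea of Elliott, Müller, and Watson (2015).

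Section 2 presents the model and the power criteria. Section 3 bounds the power of asymptotically optimal tests. Section 4 derives the frontier. Section 5 gives the exact improvement on AR, and Section 6 concludes. The supplement contains the proofs.

## 2 Model and power criteria

The model is $Y_1=Y_2\beta^*+U$ and $Y_2=Z\pi+V$, with $n$ observations and a fixed number $k\ge2$ of instruments. We test $\beta^*=\beta_0$ at level $\alpha\in(0,1)$. Let $\Delta=\beta^*-\beta_0$, $\mu=(Z'Z)^{1/2}\pi$, and $[R_1\ R_2]=(Z'Z)^{-1/2}Z'[Y_1-\beta_0Y_2\ \ Y_2]$. As in MRS,

$$
\begin{pmatrix}R_1\\R_2\end{pmatrix}\sim N\left(\begin{pmatrix}\Delta\mu\\ \mu\end{pmatrix},\ \Sigma_0=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix}\right),
$$

where $\Sigma_0$ is known and positive definite. With $\Sigma^{22}=(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12})^{-1}$, the data are equivalent to the independent statistics

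$$
S=\Sigma_{11}^{-1/2}R_1\sim N(s,I_k),\qquad T=(\Sigma^{22})^{1/2}(R_2-\Sigma_{21}\Sigma_{11}^{-1}R_1)\sim N(\tau,I_k).
$$

Define $G=\Sigma_{11}^{-1/2}\Sigma_{21}\Sigma_{11}^{-1/2}$, $B=\Sigma_{11}^{-1/2}(\Sigma^{22})^{-1/2}$, $m=\Sigma_{11}^{-1/2}\mu$, and $y=B\tau$. Then

$$
s=\Delta m,\qquad y=(I_k-\Delta G)m. \tag{1}
$$

We write $r=\|s\|$, $u=s/r$, $w=y/\|y\|$, and $\hat w=BT/\|BT\|$. The AR statistic is $S'S$, with noncentrality $d=r^2$, and the LM statistic is $(\hat w'S)^2$. The LM drift $c(\Delta,\mu)$ of MRS equals $w's$. The angle $\theta$ between $u$ and $w$ therefore satisfies

$$
\sin^2\theta=1-c(\Delta,\mu)^2/d. \tag{2}
$$

By (1), $\sin\theta=0$ exactly when $m$ is an eigenvector of $G$.

A test is a measurable function $\phi(S,T)\in[0,1]$, which may depend on $\Sigma_0$. Its rejection probability is $P_\phi$. It has level $\alpha$ if $P_\phi\le\alpha$ whenever $\Delta=0$, and it is similar if equality always holds. The AR test $\phi_{AR}$ accepts on $\mathbb B=\{x:\|x\|\le\rho\}$, where $\rho^2$ is the $1-\alpha$ quantile of $\chi^2_k$. Let $z=\Phi^{-1}(1-\alpha/2)$ and $\Pi_\alpha(h)=\Phi(h-z)+\Phi(-h-z)$. The symbol $X$ denotes a $N(0,I_k)$ vector.

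We use the two strong-instrument approximations of MRS, stated in terms of $m$.

**Assumption SIV LA.** $n^{-1/2}m_n\to\bar m\ne0$, and $n^{1/2}\Delta_n\to h/\|\bar m\|$ for some $h\in\mathbb R$.

**Assumption SIV FA.** $\Delta\ne0$ is fixed, $n^{-1/2}m_n\to\bar m$, and $(I_k-\Delta G)\bar m\neq0$.

Along these sequences, $w$ and $\theta$ without subscripts denote limits. Under SIV LA, $w=\bar m/\|\bar m\|$ and $s_n\to hw$.

A level-$\alpha$ test is *asymptotically optimal* if $P_\phi\to\Pi_\alpha(h)$ along every SIV LA sequence. LM, CQLR, and CLR are examples. Such a test is *optimal at rate $n^{-\gamma}$* if also $P_\phi\ge\Pi_\alpha(1)-O(n^{-\gamma})$ along every SIV LA sequence with $d=1$. A test is *asymptotically unbiased* if $\liminf P_\phi\ge\alpha$ along every SIV LA sequence.

Under SIV FA all consistent tests have power near one, so we need a finer scale. Define the *effective critical value* $\kappa_\phi$ by

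$$
P_\phi=\Phi(\sqrt d-\kappa_\phi). \tag{3}
$$

Smaller values mean higher power. Since $\sqrt d$ grows like $\sqrt n$, one unit of $\kappa_\phi$ is worth a number of observations of order $\sqrt n$. The ball $\mathbb B$ lies in $\{x:u'x\le\rho\}$, so $\kappa_{AR}\le\rho$. Lemma S.1 shows that $\kappa_{AR}\to\rho$ under SIV FA.

## 3 Power loss of asymptotically optimal tests

### 3.1 A finite-sample bound

Fix $y$. By (1), the alternatives with $s=\Delta(I_k-\Delta G)^{-1}y$ all give $T$ the same distribution. When $y$ is large, they include both local and fixed alternatives. The local ones point in the directions $\pm w$, while the fixed ones generally point elsewhere. One acceptance region for $S$ must serve them all.

Local efficiency forces this region to be close to the slab $\{x:|w'x|\le z\}$. Lemma 1 makes this precise.

**Lemma 1.** *Let $\phi$ have level $\alpha$, fix $\tau$, and put $\bar\phi(x)=E\phi(x,T)$. Let $s_\pm=\bar s\pm hv$ be unit vectors, where $\|v\|=1$, $h>0$, and $\|\bar s\|\le1/2$. If $\varepsilon\ge0$ and the rejection probability at both $(s_\pm,\tau)$ is at least $\Pi_\alpha(1)-\varepsilon$, then*

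$$
E\Big[\bar\phi(X)\big\{\cosh(hz)-\cosh(hv'X)\,e^{\bar s'X-\|\bar s\|^2/2}\big\}_+\Big]\le C(\varepsilon+\|\bar s\|^2),
$$

*where $C$ depends only on $\alpha$.*

### 3.2 Fixed alternatives

A test with local loss $\varepsilon$ must therefore accept, with high probability, along the middle of the slab out to a distance of about $\sqrt{2\log(1/\varepsilon)}$. This brings its acceptance region closer to a fixed alternative by $\sin\theta$ times that distance. Theorem 1 shows that this is the exact cost.

**Theorem 1.** *Suppose Assumption SIV FA holds and $\bar m$ is not an eigenvector of $G$. Let $0<\gamma\le1$.*

*(i) Every asymptotically optimal test satisfies $\kappa_\phi\to\infty$ and $(1-P_\phi)/(1-P_{AR})\to\infty$.*

*(ii) Every test that is optimal at rate $n^{-\gamma}$ satisfies*

$$
\kappa_\phi\ge(1+o(1))\,\sin\theta\,\sqrt{2\gamma\log n}. \tag{4}
$$

*(iii) There is a similar test, optimal at rate $n^{-\gamma}$, that attains equality in (4) at all such alternatives.*

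By (2), the bound depends on the alternative only through the share of the AR noncentrality captured by the LM drift. It is largest when that drift vanishes, which is the mechanism behind the impossibility designs of MRS.

The test in part (iii) combines LM with the statistic $J=S'S-(\hat w'S)^2$. Let $\alpha_T=\frac\alpha2(1+\|T\|^2)^{-\gamma}$. The test accepts when

$$
J\le j_T^2\quad\text{and}\quad|\hat w'S|\le z_T, \tag{5}
$$

where $\Pr(\chi^2_{k-1}>j_T^2)=\alpha_T$ and $(1-\alpha_T)(2\Phi(z_T)-1)=1-\alpha$.

**Corollary 1.** *An asymptotically optimal test that is eventually at least as powerful as AR along every SIV FA sequence exists if and only if $\Sigma_{21}$ is a scalar multiple of $\Sigma_{11}$.*

The condition holds under homoskedasticity. When it fails, neither CLR nor any other asymptotically optimal test dominates AR.

### 3.3 Impossibility designs

Theorem 1 compares error probabilities that tend to zero. The conflict becomes first order when the variance may change with $n$. Let $\iota_1$ and $\iota_2$ be the first two coordinate vectors, and consider the heteroskedastic design

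$$
\Sigma_{11}=I_k,\qquad\Sigma_{21}=n\,\iota_2\iota_2',\qquad\Sigma_{22}=I_k+n^2\iota_2\iota_2'. \tag{6}
$$

Here $\Sigma^{22}=I_k$. At the local alternatives

$$
\Delta=\pm n^{-1/2},\qquad\mu=n^{1/2}\iota_1, \tag{7}
$$

the strength measures $\mu'\Sigma_{11}^{-1}\mu$ and $\mu'\Sigma_{22}^{-1}\mu$ both equal $n$. The distribution of $(S,T)$ is the same as when $\Sigma_0=I_{2k}$, so LM has limiting power $\Pi_\alpha(1)$. The alternative

$$
\Delta=n^{-1},\qquad\mu=n^{1/2}\iota_1+n\,t_n\iota_2 \tag{8}
$$

has the same $\tau$, and its noncentrality is $d=t_n^2+1/n$.

**Theorem 2.** *Let $\phi_n$ have level $\alpha$ in design (6) and power at least $\Pi_\alpha(1)-\varepsilon_n$ at both alternatives (7), where $0<\varepsilon_n\to0$. If $\limsup t_n^2/\log(1/\varepsilon_n)<2$, then $\limsup P_{\phi_n}\le\alpha$ at (8).*

We can always take $t_n\to\infty$. The power of AR then tends to one, and the hypotheses separate in total variation.

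The theorem applies to every test that is a fixed function of $(S,T,\Sigma_{11},\Sigma^{22})$ and is asymptotically optimal when $\Sigma_0=I_{2k}$. Thus no asymptotically optimal way of combining AR, LM, and the two rank statistics considered by MRS avoids impossibility designs.

It also explains how CLR avoids them. Proposition 1 of MRS implies that CLR power tends to one as $d\to\infty$, uniformly in $\Sigma_0$. By Theorem 2, CLR cannot be efficient at both alternatives (7), even though both strength measures diverge.

## 4 The local power frontier

We now cap the effective critical value and maximize local power.

**Assumption DE (Distinct Eigenvalues).** $\Sigma_{21}\Sigma_{11}^{-1}$, equivalently $G$, has $k$ distinct nonzero eigenvalues, which may be complex.

This holds for almost every $\Sigma_0$, and also for almost every $\Sigma_0$ with symmetric $\Sigma_{21}$. For a unit vector $w$, define

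$$
\mathcal K(w)=\{u:\|u\|=1,\ (1-t)Gu+tw\in\mathbb Ru\text{ for some }t\in[0,1]\}.
$$

Under Assumption DE, this is the closure of the set of directions $u$ of alternatives whose $y$ points along $w$. A test with effective critical value at most $\kappa$ must, in the limit, reject outside

$$
D_\kappa(w)=\{x:u'x\le\kappa\text{ for all }u\in\mathcal K(w)\}.
$$

The remaining size is best spent on the LM direction. For $\kappa\ge\rho$, choose $z_1<z_2$ so that $\mathcal A_\kappa(w)=D_\kappa(w)\cap\{x:z_1\le w'x\le z_2\}$ satisfies

$$
\Pr(X\in\mathcal A_\kappa(w))=1-\alpha,\qquad E[w'X\,1\{X\in\mathcal A_\kappa(w)\}]=0. \tag{9}
$$

Let $\Psi_\kappa(w,h)=\Pr(X+hw\notin\mathcal A_\kappa(w))$. Lemma S.3 shows that this is well defined.

**Theorem 3.** *Suppose Assumption DE holds and $\kappa\ge\rho$. Let $\mathcal T_\kappa$ be the class of asymptotically unbiased level-$\alpha$ tests with $\limsup\kappa_\phi\le\kappa$ along every SIV FA sequence.*

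*(i) Every test in $\mathcal T_\kappa$ satisfies $\limsup P_\phi\le\Psi_\kappa(w,h)$ along every SIV LA sequence with $m_n=n^{1/2}\bar m$.*

*(ii) There is a similar test in $\mathcal T_\kappa$ with $P_\phi\to\Psi_\kappa(w,h)$ along every SIV LA sequence.*

The set $\mathcal K(w)$ is one-dimensional, whereas AR guards against a whole sphere of directions. The forced rejections therefore use little size.

**Proposition 1.** *Suppose Assumption DE holds and $\kappa\ge\rho$. If $w$ is not an eigenvector of $G$ and $h\ne0$, then $\Psi_\kappa(w,h)<\Pi_\alpha(h)$. If $\alpha'=\alpha-(k-1)e^{-\kappa^2/2}$ is positive, then $\Psi_\kappa(w,h)\ge\Pi_{\alpha'}(h)$ for all $w$ and $h$.*

Since $\rho^2/k\to1$, the cost of keeping pace with AR vanishes exponentially in $k$. Table 1 evaluates the bound. With ten instruments, AR has power of about 0.43 at the alternative used in the last row.

**Table 1: Lower bounds for the frontier with $\alpha=0.05$ and $\kappa=\rho$**

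| $k$ | 4 | 6 | 10 | 20 |
|---|---|---|---|---|
| $\alpha'$ | 0.0238 | 0.0407 | 0.0490 | 0.0499 |
| $\Psi_\rho(w,h)$ when $\Pi_\alpha(h)=0.8$ | 0.706 | 0.775 | 0.797 | 0.799 |

## 5 Improving on AR at every alternative

A level-$\alpha$ test that is never less powerful than AR belongs to $\mathcal T_\rho$, so $\Psi_\rho$ bounds its local power. Theorem 3(ii) does not show that the bound is sharp for this smaller class, because it says nothing about weak instruments.

A further condition is needed. Suppose $G$ is symmetric, with orthonormal eigenvectors $u_1,\dots,u_k$. The points $(s,\tau)=(hu_j,0)$ then lie in the closure of the parameter space. A level-$\alpha$ test that matches AR at these points has rejection probability $\alpha$ at the origin. Summing the second derivatives in $h$ there gives $E[(\phi-\phi_{AR})(S'S-\rho^2)]\ge0$, which forces $\phi=\phi_{AR}$ almost everywhere. We therefore assume asymmetry.

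**Assumption AS (Asymmetry).** $\operatorname{rank}(\Sigma_{21}-\Sigma_{12})\ge4$.

For $k\ge4$, Assumptions DE and AS hold for almost every $\Sigma_0$.

**Theorem 4.** *Suppose Assumptions DE and AS hold. For every $\varepsilon>0$ there is a similar test $\phi$ such that:*

*(i) $P_\phi>P_{AR}$ for all $\Delta\ne0$ and $\mu\ne0$;*

*(ii) $\liminf P_\phi\ge\Psi_\rho(w,h)-\varepsilon$ along every SIV LA sequence.*

Together with Theorem 3(i), this identifies $\Psi_\rho$ as the exact local power envelope of the tests that never lose to AR.

The main difficulty is that such a test must be exactly locally unbiased in the sense of Moreira and Moreira (2019), while $\mathcal A_\rho(w)$ need not be symmetric. We resolve it with the overidentifying restrictions. By (1), every skew-symmetric matrix $K$ satisfies

$$
s'Ky=-s'KGs. \tag{10}
$$

A change in power that appears linear in $s$ is thus quadratic on the model. The resulting test is randomized, and the proof does not give numerical values for its tuning constants.

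## 6 Conclusion

The power loss that MRS find for LM and CQLR has a counterpart for every asymptotically optimal test, unless $\Sigma_{21}$ is proportional to $\Sigma_{11}$. It is of second order at a fixed variance matrix and can be total when the variance drifts.

For generic variance matrices, the loss at fixed alternatives is removed by a concession in local power that is exponentially small in $k$. Under Assumption AS, almost the same local power is available with a strict gain over AR at every alternative. We have not determined the envelope of AR-dominating tests when $\Sigma_{21}-\Sigma_{12}$ has rank two, and we do not treat estimation of $\Sigma_0$.

## Supplement

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\varphi$ is the density of $X$.

### S-1 Proofs for Section 3

**Proof of Lemma 1.** Since $\|s_\pm\|=1$, we have $\bar s\perp v$ and $h^2=1-\|\bar s\|^2$. The average of the two likelihood ratios for $S$ is $LW$, where

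$$
L=e^{-h^2/2}\cosh(hv'X),\qquad W=e^{\bar s'X-\|\bar s\|^2/2}
$$

are independent with mean one. Put $\omega=e^{-h^2/2}\cosh(hz)$ and $F(t)=E(tL-\omega)_+$. Then $F(1)=\Pi_\alpha(h)-\omega\alpha$.

The derivative $F'(t)=E[L1\{tL>\omega\}]$ lies in $[0,1]$ and is Lipschitz near $t=1$, uniformly in $h$. Hence $F(t)\le F(1)+F'(1)(t-1)+C(t-1)^2$ for all $t>0$. Taking $t=W$ gives

$$
E(LW-\omega)_+\le\Pi_\alpha(1)-\omega\alpha+C\|\bar s\|^2.
$$

The power and level conditions give

$$
\Pi_\alpha(1)-\varepsilon-\omega\alpha\le E[\bar\phi\,(LW-\omega)]\le E(LW-\omega)_+-E[\bar\phi\,(\omega-LW)_+].
$$

Combine the two displays. ∎

**Lemma S.1.** *Suppose SIV FA holds and $0\le\kappa_n=O(\log n)$. Let $\bar\phi_n(x)=E\phi(x,T)$ with $T\sim N(\tau_n,I_k)$.*

*(a) If $\int_{E_n}(1-\bar\phi_n)\,dx\ge c$ for sets $E_n\subset\{x:\|x\|\le C\log n,\ u_n'x\ge\kappa_n\}$, then $\kappa_\phi\ge\kappa_n-o(1)$.*

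*(b) Suppose $\phi$ always rejects when $\|S\|>C\log(2+\|T\|)$. Suppose it also rejects when $u_n'S>\kappa_n$ and $\|T-\tau_n\|\le n^{1/3}$. Then $\kappa_\phi\le\kappa_n+o(1)$.*

*Proof.* Here $r$ is of exact order $\sqrt n$.

(a) On $E_n$, $\|s_n-x\|^2\le(r-\kappa_n)^2+C\log^2n$. Hence

$$
c\,e^{-(r-\kappa_n)^2/2-C\log^2n}\le1-P_\phi\le e^{-(r-\kappa_\phi)_+^2/2},
$$

which gives the claim.

(b) The event $\|T-\tau_n\|\le n^{1/3}$ contributes at most $\Phi(\kappa_n-r)$ to $1-P_\phi$. Split its complement at $\|T-\tau_n\|=n$. By independence, the complement contributes at most

$$
e^{-n^{2/3}/4}\,\Phi(C\log n-r)+e^{-n^2/4}=o(\Phi(-r)).
$$

So $1-P_\phi\le(1+o(1))\Phi(\kappa_n-r)$. ∎

**Proof of Theorem 1.** *Parts (i) and (ii).* Let $y_n$ belong to the fixed alternative. By continuity, there are $\Delta_n^-<0<\Delta_n^+$ of order $n^{-1/2}$ for which $s_\pm=\Delta_n^\pm(I_k-\Delta_n^\pm G)^{-1}y_n$ are unit vectors. These alternatives satisfy SIV LA, share the value $\tau_n$, and have $s_\pm=\pm w_n+O(n^{-1/2})$.

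Lemma 1 therefore applies with $\|\bar s\|^2=O(1/n)$ and $v_n\to w$. Its right side is at most $C\varepsilon_n$, where $1/n\le\varepsilon_n\to0$. In part (ii) we can take $\varepsilon_n=n^{-\gamma}$.

Let $v_n^\perp$ be the unit vector along $(I_k-v_nv_n')u_n$, so that $u_n'v_n^\perp\to\sin\theta>0$. Fix $\eta\in(0,1)$ and put $t_n=(1-\eta)\sqrt{2\log(1/\varepsilon_n)}$. Let $E_n$ be the ball of radius $z/2$ centered at $t_nv_n^\perp$.

On $E_n$ we have $|v_n'x|\le z/2$ and $\bar s'x\to0$ uniformly, so the term in braces in Lemma 1 is at least $c$. Thus

$$
\int_{E_n}\bar\phi_n\,dx\le C\varepsilon_ne^{(t_n+z)^2/2}\to0.
$$

Lemma S.1(a) gives $\kappa_\phi\ge(\sin\theta+o(1))t_n$. Since $\kappa_{AR}\le\rho$, part (i) follows. Letting $\eta\to0$ gives part (ii).

*Part (iii).* Under the null and given $T$, the statistics $\hat w'S$ and $J$ are independent $N(0,1)$ and $\chi^2_{k-1}$ variables. So test (5) is similar. It is asymptotically optimal because $\alpha_T\to0$ and $\hat w\to w$ in probability under SIV LA.

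When $d=1$, we have $E(1-|\hat w's_n|)=O(1/n)$ and $E(z_T-z)=O(n^{-\gamma})$. Hence $P_\phi\ge\Pr(|\hat w'S|>z_T)\ge\Pi_\alpha(1)-O(n^{-\gamma})$.

Acceptance implies $u_n'S\le z_T+j_T\|(I_k-\hat w\hat w')u_n\|$. Under SIV FA, if $\|T-\tau_n\|\le n^{1/3}$, then $j_T^2\sim2\gamma\log n$ and this bound equals

$$
z+o(1)+j_T\{\sin\theta_n+O(n^{-1/6})\}. \tag{S.1}
$$

Apply Lemma S.1(b). ∎

**Proof of Corollary 1.** If $G$ is not a multiple of $I_k$, some $\bar m$ is not an eigenvector, and Theorem 1(i) applies. Otherwise $\sin\theta_n=0$, and (S.1) gives $\limsup\kappa_\phi\le z<\rho=\lim\kappa_{AR}$ for test (5). ∎

**Proof of Theorem 2.** Apply Lemma 1 with $\tau=n^{1/2}\iota_1$ and $s_\pm=\pm\iota_1$. For $0<z'<z$, it gives $E[\bar\phi_n(X)1\{|X_1|\le z'\}]\le C\varepsilon_n$. At (8), $s=n^{-1/2}\iota_1+t_n\iota_2$, so the Neyman–Pearson lemma yields

$$
P_{\phi_n}\le\Pr(|X_1+n^{-1/2}|>z')+\Phi\big(\sqrt d+\Phi^{-1}(C\varepsilon_n)\big).
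$$

The last term tends to zero because $\Phi^{-1}(C\varepsilon_n)\sim-\sqrt{2\log(1/\varepsilon_n)}$. Let $z'\uparrow z$. ∎

### S-2 Proofs for Section 4

**Lemma S.2.** *Under Assumption DE, $\mathcal K(w)$ is a finite union of smooth curves and points, and it is continuous in $w$ in the Hausdorff metric. The directions of the vectors $\Delta x$ with $\Delta\ne0$ and $(I_k-\Delta G)x=w$ are dense in it.*

*Proof.* Let $a_j$ and $P_j$ be the eigenvalues and spectral projections of $G$. Let $u_j$ be a unit eigenvector when $a_j$ is real. The set $\mathcal K(w)$ consists of $\pm w$, the vectors $\pm u_j$, and the directions of the solutions of $(aI_k-G)x=w$ with $a$ real.

If $a$ is not an eigenvalue, the solution is $x(a)=\sum_jP_jw/(a-a_j)$. If $a=a_j$, solutions exist only when $P_jw=0$. They then form the line $x(a_j)+\mathbb Ru_j$, where the $j$th term of the sum is omitted.

Solutions with $a\ne0$ correspond to $\Delta=1/a$. The remaining directions are limits of these. We obtain $x(0)$ as $a\to0$ and $\pm w$ as $a\to\pm\infty$. We obtain $\pm u_j$ at the simple pole $a_j$ if $P_jw\ne0$, and at the ends of the line otherwise. This proves density.

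The graph of $\mathcal K$ is closed, so it remains to approximate a dense subset of $\mathcal K(w)$ by points of $\mathcal K(w_n)$ when $w_n\to w$. This is immediate for $x(a)$. For $x(a_j)+tu_j$ with $t\ne0$, write $P_jw_n=\epsilon_nu_j$. Take $a=a_j+\epsilon_n/t$ if $\epsilon_n\ne0$, and use the corresponding line for $w_n$ if $\epsilon_n=0$. ∎

**Lemma S.3.** *Let $D$ be measurable, with $\mathbb B\subset D\subset\{x:|w'x|\le\kappa\}$. Some set $\mathcal A(D,w)=D\cap\{z_1\le w'x\le z_2\}$ satisfies the two equations in (9). If $0\le\psi\le1$, $\psi=1$ off $D$, $E\psi(X)=\alpha$, and $E[w'X\psi(X)]=0$, then*

$$
E\psi(X+hw)\le\Pr(X+hw\notin\mathcal A(D,w))\quad\text{for all }h.
$$

*The right side is continuous in $(D,w,h)$, where sets converge when their indicators converge almost everywhere.*

*Proof.* Slide $[z_1,z_2]\subset[-\kappa,\kappa]$ from left to right, keeping the probability equal to $1-\alpha$. The mean in (9) changes continuously. By comparison with $\mathbb B$, it is nonpositive at the leftmost position and nonnegative at the rightmost. So a solution exists. Taking the leftmost solution gives a measurable choice.

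Let $l$ be the affine function that agrees with $t\mapsto e^{ht}$ at $z_1$ and $z_2$. By convexity,

$$
(1\{x\notin\mathcal A(D,w)\}-\psi(x))\,(e^{hw'x}-l(w'x))\ge0.
$$

Integrating against $\varphi$ gives the inequality. In particular, all solutions have the same power. Continuity follows because limit points of $(z_1,z_2)$ solve the limiting equations. ∎

**Proof of Theorem 3.** (i) Along the given sequence, $y_n=n^{1/2}(I_k-\Delta_nG)\bar m$. Pass to a subsequence on which power attains its limit superior and $\bar\phi_n$ converges weak* to some $\psi$. The limiting power is $E\psi(X+hw)$, and $E\psi(X)\le\alpha$.

For any $\tilde h$, put $\tilde\Delta_n=\tilde h/\|y_n\|$ and $\tilde m_n=(I_k-\tilde\Delta_nG)^{-1}y_n$. This SIV LA sequence has the same $y_n$, so $E\psi(X+\tilde hw)\ge\alpha$. Since $\tilde h$ is arbitrary, $E\psi(X)=\alpha$ and $E[w'X\psi(X)]=0$.

Next let $\Delta\ne0$ and $(I_k-\Delta G)x=\bar m$, and let $u$ be the direction of $\Delta x$. The SIV FA sequence with $\tilde m_n=n^{1/2}(I_k-\Delta_nG)x$ also has the same $y_n$. Suppose $\psi<1$ on a subset of $\{\xi:u'\xi>\kappa\}$ of positive measure. Then $\int_E(1-\bar\phi_n)\ge c$ for large $n$, for some $\delta>0$ and some bounded $E\subset\{\xi:u'\xi\ge\kappa+2\delta\}$. Lemma S.1(a) gives $\limsup\kappa_\phi\ge\kappa+\delta$, a contradiction.

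By Lemma S.2, $\psi=1$ almost everywhere off $D_\kappa(w)$. Apply Lemma S.3.

(ii) Let

$$
D_T=\{x:\|x\|\le\kappa+\log(1+\|T\|)\}\cap\bigcap_{\|\tilde w-\hat w\|\le\|T\|^{-1/4}}D_\kappa(\tilde w),
$$

and accept when $S\in\mathcal A(D_T,\hat w)$. The test is similar. As $\|T\|\to\infty$ with $\hat w\to w$, Lemma S.2 gives $D_T\to D_\kappa(w)$. By Lemma S.3, local power converges to $\Psi_\kappa(w,h)$. This limit is at least the AR limit, and hence at least $\alpha$.

Under SIV FA, $\|T-\tau_n\|\le n^{1/3}$ implies $\|w_n-\hat w\|=O(n^{-1/6})$, which is less than $\|T\|^{-1/4}$ for large $n$. Since $u_n\in\mathcal K(w_n)$, the test then rejects whenever $u_n'S>\kappa$. Apply Lemma S.1(b). ∎

**Proof of Proposition 1.** If $w$ is not an eigenvector, $\mathcal K(w)$ contains some $u\ne\pm w$. Then $\mathcal A_\kappa(w)$ differs from the slab $\{|w'x|\le z\}$ on a set of positive measure. The convexity argument of Lemma S.3, applied to the slab, gives the strict inequality.

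For the lower bound we show that

$$
\Pr\Big(|w'X|<\kappa<\max_{u\in\mathcal K(w)}|u'X|\Big)\le(k-1)e^{-\kappa^2/2}. \tag{S.2}
$$

By Lemma S.2 and Fatou's lemma, we may assume $P_jw\ne0$ for all $j$. Then $p(a)=\det(aI_k-G)\,x(a)$ is a nowhere vanishing polynomial of degree $k-1$ with leading coefficient $w$. The curve $u(a)=p(a)/\|p(a)\|$, $a\in[-\infty,\infty]$, starts at $\pm w$ and traces $\mathcal K(w)$ up to sign.

Rice's formula states that, for a smooth curve of length $\Lambda$ on the unit sphere, $u(\cdot)'X$ has on average $\Lambda e^{-\kappa^2/2}/(2\pi)$ upcrossings of level $\kappa$ (Azaïs and Wschebor, 2009, Chapter 3). The two processes $\pm u(\cdot)'X$ together have at most $k-1$ upcrossings of zero, so $\Lambda\le\pi(k-1)$. This is the link between length and zeros used by Edelman and Kostlan (1995). The event in (S.2) requires an upcrossing of $\kappa$ by one of the two processes, which proves (S.2).

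Let $z'=\Phi^{-1}(1-\alpha'/2)$. If $z'\ge\kappa$, the claim follows from $\mathcal A_\kappa(w)\subset\{|w'x|\le\kappa\}$. Otherwise, reject when $|w'x|>z'$ or $\max_{u\in\mathcal K(w)}|u'x|>\kappa$. This test is even and has size at most $\alpha$ by (S.2). Randomize to make its size $\alpha$, and apply Lemma S.3. ∎

### S-3 Proof of Theorem 4

Call a bounded, compactly supported function $f$ a *transfer* if $f\ge0$ on $\mathbb B$, $f\le0$ off $\mathbb B$, and $Ef(X)=0$. Nonnegative combinations of transfers are transfers. Define

$$
\bar f=E[Xf(X)],\qquad\hat f(r,u)=r^{-2}E[f(X)(e^{ru'X}-1-ru'X)].
$$

The function $\hat f$ extends continuously to $r=0$, and $|\hat f|\le Ce^{Cr}$.

If $f_T$ is a transfer with $|f_T|\le1$ for each $T$, then $\phi=\phi_{AR}+f_T(S)$ is a similar test, and

$$
r^{-2}e^{r^2/2}(P_\phi-P_{AR})=\mathcal G(f):=E\hat f_T(r,u)+r^{-1}u'E\bar f_T.
$$

By (10), the last term equals $-u'KGu$ whenever $E\bar f_T=Ky$ with $K$ skew-symmetric. We must make $\mathcal G(f)$ positive at every alternative.

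Let $\mathcal E$ be the possibly empty set of real unit eigenvectors of $G$. It is contained in every $\mathcal K(w)$. At any alternative $rGu+y\in\mathbb Ru$. Thus $u\in\mathcal E$ if $y=0$. Otherwise $u\in\mathcal K(w)$ and

$$
\|(I_k-uu')Gu\|\le\|y\|/r,\qquad\|(I_k-uu')w\|\le\|G\|\,r/\|y\|. \tag{S.3}
$$

So $u$ is near $\mathcal E$ when $r/\|y\|$ is large, and near $\pm w$ when $r/\|y\|$ is small.

**Step 1: two families of transfers.**

*Ellipsoids.* Let $K$ be skew-symmetric with $\operatorname{tr}(KG)=k$, and put $M=I_k-(KG+G'K')/2$. Since $\operatorname{tr}M=0$, the ellipsoid $e^{-tM}\mathbb B$ has the same volume as $\mathbb B$. Hence, for $t>0$,

$$
g=(1_{\mathbb B}-1_{e^{-tM}\mathbb B})/(t\varphi)
$$

is a transfer with $\bar g=0$.

Let $b(r)=\int_{\mathbb B}e^{rx_1}dx$. The ratio $b'(r)/r$ increases from $b_0=b''(0)>0$ and exceeds $c_\delta e^{(\rho-\delta)r}$ for every $\delta>0$. As $t\to0$, uniformly for bounded $r$,

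$$
\hat g(r,u)=\frac{b(r)-b(r\|e^{-tM}u\|)}{tr^2}\to(1-u'KGu)\frac{b'(r)}r. \tag{S.4}
$$

If $u'KGu\le1/2$ and $t$ is small, then $\|e^{-tM}u\|\le1-t/4$. Convexity of $b$ gives $\hat g\ge(t'/t)\,b'((1-t')r)/r$ for any $0<t'\le t/4$. Taking $t'=\min\{t/4,\delta/(2\rho)\}$ shows that, uniformly in small $t$ and for every $\delta>0$,

$$
\hat g(r,u)\ge c_\delta e^{(\rho-\delta)r}\quad\text{if }u'KGu\le1/2. \tag{S.5}
$$

We always have $u'KGu=0$ on $\mathcal E$. If $Kw=0$, then $u'KGu=0$ on all of $\mathcal K(w)$. Such a $K$ exists for every $w$. Indeed, let $P=I_k-ww'$. Assumption AS implies that $K_0=P(G'-G)P$ is nonzero, and $\operatorname{tr}(K_0G)=\operatorname{tr}(K_0'K_0)/2>0$, so we may rescale $K_0$. We call the resulting $g$, with a fixed small $t$, the ellipsoid transfer for $w$. It satisfies (S.5) on a neighborhood of $\mathcal K(w)$.

*Shifts.* For a unit vector $v$, take the uniform densities on the balls of radius $t/2$ centered at $(\rho-t)v$ and $-(\rho+t)v$. Let $\sigma_v$ be the first minus the second, divided by $2\rho\varphi$. This is a transfer with $\bar\sigma_v=v$. For bounded $r$, as $t\to0$, $\hat\sigma_v$ stays bounded and $\hat\sigma_v+\hat\sigma_{-v}\to0$ uniformly.

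Given a basis of unit vectors $v_i$ and $\xi=\sum_i\xi_iv_i$, put

$$
\nu_\xi=\sum_i(\xi_i^+\sigma_{v_i}+\xi_i^-\sigma_{-v_i}).
$$

Then $\bar\nu_\xi=\xi$, and $|\nu_\xi|\le C\|\xi\|$ for fixed $t$.

Let $\mathcal K$ be $\mathcal E$ or some $\mathcal K(w)$. It is nowhere dense in the sphere, by Lemma S.2 and $k\ge4$, so we can choose the basis with $\pm v_i\notin\mathcal K$. Then for some $\delta\in(0,\rho/2)$, uniformly in small $t$,

$$
|\hat\nu_\xi(r,u)|\le C\|\xi\|e^{(\rho-2\delta)r}\quad\text{for }u\text{ near }\mathcal K. \tag{S.6}
$$

**Step 2: a small gain at every alternative.** We construct a uniformly bounded family $f^*_T$ with

$$
\mathcal G(f^*)\ge c\,e^{-\|\tau\|^2/4}. \tag{S.7}
$$

Take any $K$ and $g$ as in Step 1, and the shifts for $\mathcal E$. Let

$$
f^0_T=2^{k/2}e^{-\|T\|^2/2}(g+\nu_\xi),\qquad\xi=-2b_0KBT.
$$

The weight $2^{k/2}e^{-\|T\|^2/2}$ has mean $e^{-\|\tau\|^2/4}$ and tilts the law of $T$ to $N(\tau/2,I_k/2)$. Write $\tilde E$ for the tilted expectation. Since $\tilde E\xi=-b_0Ky$,

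$$
\Gamma_0:=e^{\|\tau\|^2/4}\mathcal G(f^0)=\hat g+b_0u'KGu+\tilde E\hat\nu_\xi.
$$

By (S.3), (S.5), and (S.6), $\Gamma_0\ge1$ when $r\ge C_1(1+\|y\|)$, with $C_1$ independent of small $t$.

For bounded $r$, let $(t,y)\to0$. Then

$$
\tilde E\hat\nu_\xi=\sum_i\big\{(\tilde E\xi_i)\hat\sigma_{v_i}+(\tilde E\xi_i^-)(\hat\sigma_{v_i}+\hat\sigma_{-v_i})\big\}\to0.
$$

By (S.3), every limit point of $(r,u)$ has $r=0$ or $u\in\mathcal E$. In either case (S.4) shows that the limit of $\Gamma_0$ is at least $b_0$. We can therefore fix $t$ and $\delta_0>0$ so that $\Gamma_0\ge c$ whenever $\|y\|\le4\delta_0$.

To cover larger $y$, we use continuity of $\mathcal K$ and compactness of the sphere. There are $\eta\in(0,1/2)$, finitely many unit vectors $w_j$, and ellipsoid transfers $g_j$ with two properties:

- $\max_jw_j'y\ge(1-\eta)\|y\|$ for all $y$;
- $\Gamma_j:=\hat g_j(r,u)\ge c$ at every alternative with $w_j'y\ge(1-2\eta)\|y\|$.

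Each $\Gamma_j$, including $\Gamma_0$, is positive when $r\ge C_1(1+\|y\|)$, after enlarging $C_1$. Each is therefore at least $-Ce^{C\|y\|}$ at every alternative.

For $L>0$, let $\lambda_j(T)$ be the multiple of the bounded function $\exp(-\|T\|^2/2+2Lw_j'BT)$ that has mean $\exp(-\|\tau\|^2/4+Lw_j'y)$. Put $f^*_T=e^{L\delta_0}f^0_T+\sum_j\lambda_j(T)g_j$. Then

$$
e^{\|\tau\|^2/4}\mathcal G(f^*)=e^{L\delta_0}\Gamma_0+\sum_je^{Lw_j'y}\Gamma_j.
$$

Let $Q=\max\{\delta_0,\max_jw_j'y\}$, so that $Q\ge c(1+\|y\|)$. If $\|y\|>4\delta_0$, then $\delta_0\le(1-\eta)Q$. If $w_j'y<(1-2\eta)\|y\|$, then $w_j'y\le(1-\eta)Q$. Thus every term not covered by a positive lower bound has exponent at most $L(1-\eta)Q$, and the term with exponent $LQ$ is covered. The sum is at least

$$
e^{LQ}\big(c-Ce^{C\|y\|-L\eta Q}\big).
$$

For large $L$, this gives (S.7).

**Step 3: transfers near the frontier.** Fix $\varepsilon\in(0,1)$. Choose $h_0$ so that AR has power above $1-\varepsilon$ when $d\ge h_0^2$. Fix a unit vector $w_0$, and for a new constant $\eta>0$ put

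$$
D^\eta=\mathbb B\cup\{x\in(1-\eta)D_\rho(w_0):\|x\|\le1/\eta\},\qquad\mathcal A^\eta=\mathcal A(D^\eta,w_0).
$$

By Lemmas S.2 and S.3, we can fix $\eta$ so small that, for $w$ near $w_0$,

$$
\Pr(X+hw\notin\mathcal A^\eta)\ge\Psi_\rho(w,h)-\varepsilon\quad\text{for }|h|\le h_0. \tag{S.8}
$$

The transfer $f=1_{\mathbb B}-1_{\mathcal A^\eta}$ has $w_0'\bar f=0$. It also has $\hat f(r,\pm w_0)\ge0$, because AR is one of the competitors in Lemma S.3. Its negative part is supported in a compact subset of $(1-\eta)D_\rho(w_0)$. Hence $\hat f\ge-Ce^{(\rho-2\delta)r}$ near $\mathcal K(w_0)$, for some $\delta>0$.

Let $g$ be the ellipsoid transfer for $w_0$, rescaled so that $|g|\le\varepsilon/4$. Using the shifts for $\mathcal K(w_0)$, define

$$
F=(1-\varepsilon)f+g,\qquad K=\bar Fw_0'-w_0\bar F',\qquad F_{\tilde w}=F+\nu_{K(\tilde w-w_0)}.
$$

The matrix $K$ is skew-symmetric and $Kw_0=\bar F$, so $F_{\tilde w}$ has first moment $K\tilde w$.

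For large $r$, (S.5) dominates the other terms near $\mathcal K(w_0)$. For bounded $r$, we use continuity and $\hat F(r,\pm w_0)>0$. It follows that there are a number $r_1$, a neighborhood $O$ of $w_0$, and neighborhoods $V_0\subset V$ of $\{\pm w_0\}$ and $\mathcal K(w_0)$ with the following property. For $\tilde w\in O$ and every $\delta>0$,

$$
\hat F_{\tilde w}(r,u)\ge c_\delta e^{(\rho-\delta)r}\quad\text{if }u\in V_0,\text{ or if }u\in V\text{ and }r\ge r_1. \tag{S.9}
$$

We take $V$ small enough that (S.6) holds on it. Shrink $O$ so that (S.8) and $|F_{\tilde w}-F|\le\varepsilon/4$ hold on $O$. By (S.3) and continuity of $\mathcal K$, we can also ensure that the condition in (S.9) holds at every alternative with $w\in O$ and $\|y\|$ large.

**Step 4: combining the transfers.** Cover the sphere by finitely many such sets $O_j$, with associated $F_{j,\tilde w}$, $K_j$, $\nu^j$, and $\mathcal A_j^\eta$. Take a smooth partition of unity $p_j$ with compact supports in $O_j$. Write $\ell=\|BT\|$. For $N\ge1$, put

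$$
\chi=\frac{\ell^3}{N+\ell^3},\qquad\zeta_j(T)=\frac{\chi\,p_j(\hat w)}{\ell},
$$

$$
f^N_T=\sum_j\Big\{\chi\,p_j(\hat w)F_{j,\hat w}+\nu^j_{-K_jB\nabla\zeta_j}\Big\}.
$$

The function $\zeta_j$ is continuously differentiable, and $\|\nabla\zeta_j\|\le C\chi/\ell^2\le CN^{-2/3}$. The $j$th term vanishes unless $\hat w$ is in the support of $p_j$.

The first moment of $f^N_T$ is $\sum_jK_jB(T\zeta_j-\nabla\zeta_j)$. By Stein's identity, its expectation is $\sum_j(E\zeta_j)K_jy$. Hence

$$
\mathcal G(f^N)=EH,\qquad H=\hat f^N_T(r,u)-\sum_j\zeta_j(T)\,u'K_jGu.
$$

Suppose the condition in (S.9) holds for every $j$ with $\hat w$ in the support of $p_j$. Then (S.6) and (S.9) give, for a common small $\delta$,

$$
H\ge\chi\big\{c\,e^{(\rho-\delta)r}-C(\ell^{-1}+\ell^{-2})e^{(\rho-2\delta)r}\big\}. \tag{S.10}
$$

We bound $EH$ in two cases, with constants that do not depend on $N$.

*Case 1: $r\ge C_2(1+\|y\|)$.* For large $C_2$, $u$ is near $\mathcal E$ and (S.10) holds for all $T$. On $\{\ell\le1\}$ we have $\chi(\ell^{-1}+\ell^{-2})\le2/N$, while $E\chi\ge\Pr(\ell\ge1)/(N+1)\ge c/N$. Thus $E[\chi(\ell^{-1}+\ell^{-2})]\le CE\chi$. Enlarging $C_2$ gives $EH\ge0$.

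*Case 2: $r<C_2(1+\|y\|)$.* For all $T$,

$$
|H|\le CN^{-1}(1+\ell^3)e^{C\|y\|}.
$$

Fix a small $\eta_0>0$. If $\|y\|$ is large and $\|BT-y\|\le\eta_0\|y\|$, then $w\in O_j$ for every contributing $j$. So (S.10) gives $H\ge c\chi\ge c/N$. The complementary event has probability at most $Ce^{-c\|y\|^2}$. By the Cauchy–Schwarz inequality, there is $M_0$ such that $EH\ge0$ for $\|y\|\ge M_0$. For $\|y\|<M_0$, the displayed bound gives $EH\ge-C/N$.

Finally, rescale $f^*$ so that $|f^*_T|\le\varepsilon/4$, and set

$$
\phi=\phi_{AR}+f^N_T(S)+f^*_T(S).
$$

Since $|f_T^N|\le1-\varepsilon/2+CN^{-2/3}$, this is a similar test for large $N$. By (S.7), $\mathcal G(f^*)$ is positive everywhere and exceeds $C/N$ on $\|y\|<M_0$ once $N$ is large. This proves (i).

Under SIV LA, $\chi\to1$, $\nabla\zeta_j\to0$, and $\hat w\to w$ in probability. So $\phi$ differs from $\sum_jp_j(w)1\{S\notin\mathcal A_j^\eta\}$ by at most $2\varepsilon+o_p(1)$. For $|h|\le h_0$, (S.8) gives $\liminf P_\phi\ge\Psi_\rho(w,h)-3\varepsilon$. For $|h|>h_0$, the same bound follows from (i). Replacing $\varepsilon$ by $\varepsilon/3$ proves (ii). ∎
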